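# Exact equivalence of density and intensity bandwidth selectors on a bounded interval

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classification:* primary 62G05, secondary 60G55, 62G07.

*Key words and phrases:* Boundary kernel, Cox process, Cross-validation, Edge correction, Ladder height, Spectral factorization

## Summary

Diggle and Marron showed that least squares cross-validation for a density selects the same bandwidth as Diggle's Cox process method for an intensity, provided that boundary effects are ignored. This paper removes that proviso. For every bounded symmetric kernel supported on $[-1,1]$, we construct a boundary adjusted estimator on $[0,T]$ whose cross-validation score is, apart from a factor and a term free of the bandwidth, an exactly unbiased edge corrected Cox process criterion. The identity holds for every sample and all bandwidths up to $T/3$, and no part of the interval is discarded. The adjustment uses a one-sided kernel obtained by spectral factorization. For positive kernels and twice continuously differentiable, non-affine densities, the common selector is asymptotically optimal over suitable grids.

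Two converse results are proved. First, for the uniform kernel, no such identity with an asymptotically unbiased estimator holds for Ripley's correction, the translation correction, or any other bounded, bandwidth-free pair weights which remove the edge bias and tend to one at short distances. Each of these corrections makes Diggle's selector inconsistent on a nonempty open set of intensities. Second, for nonnegative kernels in two or more dimensions, no asymptotically unbiased linear estimator on a bounded window satisfies the identity.

Section 1 defines the selectors and Section 2 states the equivalence. Sections 3 and 4 give its consequences for intensities and densities, and Section 5 contains the converses.

## 1. The Estimators and Selectors

The data are points $X_1,\dots,X_n\in[0,T]$. In the density setting they are independent with density $f$. In the intensity setting they are the points in $[0,T]$ of a Cox process. Its random intensity $\Lambda$ is stationary, with $E\Lambda(x)=\mu$ and $E[\Lambda(x)\Lambda(x+r)]=\nu(r)<\infty$.

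A *kernel* is a bounded symmetric function $\delta$ which vanishes outside $[-1,1]$ and has integral one. It may take negative values. The uniform kernel is $\frac12 1_{[-1,1]}$. Put

$$R=\int\delta^2,\qquad \gamma=\delta*\delta-2\delta .$$

Write $\delta_t(u)=t^{-1}\delta(u/t)$, and similarly $\gamma_t$. The norm of $L^2[0,T]$ is $\|\cdot\|$.

To allow for arbitrary boundary adjustments, consider the linear estimators

$$\hat\lambda_t(x)=\sum_i s_t(x,X_i),\qquad \hat f_t=n^{-1}\hat\lambda_t, \tag{1.1}$$

where $s_t$ is square integrable and vanishes off $[0,T]^2$. Let $S_tp(x)=\int s_t(x,y)p(y)\,dy$. The estimator is *asymptotically unbiased* if $\|S_tp-p\|\to0$ as $t\to0$ for every continuous $p$. Its least squares cross-validation score (Rudemo 1982, Bowman 1984) is

$$CV(t)=\int_0^T\hat f_t^2-2n^{-2}\sum_{i\ne j}s_t(X_j,X_i). \tag{1.2}$$

The method of Diggle (1985) starts from the mean squared error of $\sum_i\delta_t(x-X_i)$ as an estimate of $\Lambda(x)$ at a point $x\in[t,T-t]$:

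$$MSE(t)=\mu R/t+\nu(0)+\int\gamma_t(r)\nu(r)\,dr. \tag{1.3}$$

The unknown quantities are replaced by sums over points and pairs. This gives a criterion of the form

$$\hat M(t)=Tn^{-2}\Big\{Rt^{-1}\sum_i a_t(X_i)+\sum_{i\neq j}b_t(X_i,X_j)\Big\}, \tag{1.4}$$

where $a_t$ and $b_t$ are integrable, and $b_t$ is symmetric and vanishes off $[0,T]^2$. We call $\hat M$ an *unbiased Cox criterion* if

$$\int_0^Ta_t(y)\,dy=T,\qquad \int b_t(y,y+r)\,dy=T\gamma_t(r)\quad\text{for almost all }r. \tag{1.5}$$

With $\hat\mu=n/T$, Campbell's formula then gives

$$E[\hat\mu^2\hat M(t)]=MSE(t)-\nu(0) \tag{1.6}$$

for every stationary Cox process. The usual edge corrections achieve (1.5) with $a_t=1$ and $b_t(y,z)=w(y,z)\gamma_t(y-z)$, for pair weights $w$ such as those of Ripley (1977).

Theorem 2.1 of Diggle and Marron (1988) says that cross-validation and Diggle's method select the same bandwidth for the uniform kernel, and their Lemma 3.1 carries this over to other kernels. Both results concern the unadjusted estimator, which is inconsistent at the ends of the interval, and the weights $w=1$, for which the second integral in (1.5) is $(T-|r|)\gamma_t(r)$. Their Section 5 restores unbiasedness by requiring $t<t_0$ and assessing the estimate only on $[t_0,T-t_0]$. The question addressed here is whether the equivalence can hold on the whole interval with both methods properly corrected.

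Among later contributions, Berman and Diggle (1989) treat the Cox process method in the plane, Brooks and Marron (1991) prove asymptotic optimality of cross-validation for intensities, and Zhang and Kou (2010) give an asymptotic analysis for Cox processes. The standard procedure, reviewed by Cronie and van Lieshout (2018), is still to derive (1.3) without a boundary and then insert an edge corrected $K$-function. Boundary kernels are usually designed by matching moments, which controls the leading terms of the bias; see Rice (1984), Gasser, Müller and Mammitzsch (1985) and Jones (1993). We know of no earlier exact equivalence on the whole interval.

## 2. The Equivalence

**Theorem 2.1:** *For every kernel $\delta$ there are a constant $c$ depending only on $\delta$, an asymptotically unbiased estimator (1.1), and an unbiased Cox criterion $\hat M$, defined for $0<t\le T/3$, with the following properties.*

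*(i) The adjustments are local. That is, $s_t(x,y)=\delta_t(x-y)$ for $t\le x\le T-t$, and $b_t(y,z)=\gamma_t(y-z)$ if $y$ or $z$ lies in $(3t,T-3t)$.*

*(ii) For every nonempty sample in $[0,T]$,*

$$T\cdot CV(t)=\hat M(t)+2c/n,\qquad 0<t\le T/3 .$$

*In particular, $CV$ and $\hat M$ have the same minimizers over any subset of $(0,T/3]$.*

The construction rests on a one-sided kernel which has the same mean squared bias as $\delta$ for every stationary intensity. Write $\varphi_q(\omega)=\int e^{i\omega u}q(u)\,du$.

**Lemma 2.2:** *(a) There is a bounded real function $g$, vanishing outside $[0,2]$, such that $|1-\varphi_g|=|1-\varphi_\delta|$ on $\mathbb R$ and*

$$\int g(u)g(u+r)\,du-g(r)-g(-r)=\gamma(r)\quad\text{for all } r. \tag{2.1}$$

*It can be chosen so that (b), (c) and (d) also hold.*

*(b) $\int g^2=R+c$, where*

$$c=\frac1\pi\int_{-\infty}^\infty\big\{-\log|1-\varphi_\delta(\omega)|-\varphi_\delta(\omega)\big\}\,d\omega . \tag{2.2}$$

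*(c) If a real $q\in L^1\cap L^2$ vanishes on $(-\infty,0)$ and $|1-\varphi_q|=|1-\varphi_\delta|$, then $\int q^2\ge\int g^2$, with equality only if $q=g$ almost everywhere.*

*(d) Suppose $\delta\ge0$. Let $h$ be the density of the first positive value of a random walk started at zero with step density $\delta$. Then $g=2h-h*h$ almost everywhere.*

Part (a) is a version of the classical Fejér–Riesz–Akhiezer factorization (Boas 1954, Section 7.5). Part (d) comes from the Wiener–Hopf factorization of a random walk (Feller 1971, Chapter XVIII). What we add is their use for boundary adjustment.

With $g_t(u)=t^{-1}g(u/t)$, define the estimator by

$$s_t(x,y)=\begin{cases}g_t(y-x),&0\le x<t,\\ \delta_t(y-x),&t\le x\le T-t,\\ g_t(x-y),&T-t<x\le T.\end{cases} \tag{2.3}$$

Since $3t\le T$, each expression vanishes for $y\notin[0,T]$. Since $\varphi_g(0)=1$, each has integral one, so the estimator is asymptotically unbiased. Put

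$$m_t(y)=\int s_t(x,y)^2dx,\qquad k_t(y,z)=\int s_t(x,y)s_t(x,z)\,dx-s_t(y,z)-s_t(z,y).$$

**Lemma 2.3:** *For $0<t\le T/3$ and all $r$,*

$$\int_0^T m_t(y)\,dy=TR/t+2c,\qquad \int k_t(y,y+r)\,dy=T\gamma_t(r).$$

*Moreover, $k_t(y,z)=\gamma_t(y-z)$ if $y$ or $z$ lies in $(3t,T-3t)$.*

Both lemmas are proved in the appendix.

**Proof of Theorem 2.1:** Expanding (1.2) gives

$$CV(t)=n^{-2}\Big\{\sum_i m_t(X_i)+\sum_{i\ne j}k_t(X_i,X_j)\Big\}. \tag{2.4}$$

Take $a_t=(t/R)(m_t-2c/T)$ and $b_t=k_t$. Lemma 2.3 gives (1.5) and (i). Comparing (2.4) with (1.4) gives (ii). ∎

If all the data lie in $(3t,T-3t)$, the terms involving $c$ cancel and (ii) becomes the identity of Diggle and Marron.

For the uniform kernel the new criterion retains Diggle's original form. Here

$$\gamma(u)=\tfrac14(2-|u|)_+-1_{[-1,1]}(u) \tag{2.5}$$

has no zero in $(-2,2)$, so $b_t(y,z)=w_t(y,z)\gamma_t(y-z)$ for some weights $w_t$. These obey the same normalization as Ripley's weights, namely $\int w_t(y,y+r)\,dy=T$ for $|r|<2t$. With $\hat K_t(r)=Tn^{-2}\sum_{i\ne j}w_t(X_i,X_j)1\{|X_i-X_j|\le r\}$,

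$$\hat M(t)=\frac{T\sum_ia_t(X_i)}{2n^2t}-\frac{\hat K_t(t)}t+\frac1{4t^2}\int_0^{2t}\hat K_t(r)\,dr .$$

Some restriction on $t$ is necessary, because for this kernel (1.5) cannot hold when $t>T/2$. The range $T/3<t\le T/2$ is not covered here.

## 3. Consequences for Intensity Estimation

Formula (1.3) was derived for interior points. For the estimator (2.3), it governs the error over the whole interval exactly.

**Theorem 3.1:** *Let $0<t\le T/3$, and let $\hat\lambda_t$ be given by (2.3).*

*(a) For every stationary Cox process and every $x\in[0,T]$,*

$$E\big(E[\hat\lambda_t(x)\mid\Lambda]-\Lambda(x)\big)^2=\nu(0)+\int\gamma_t\nu . \tag{3.1}$$

*(b) For every stationary Cox process,*

$$E\int_0^T(\hat\lambda_t-\Lambda)^2=T\cdot MSE(t)+2c\mu .$$

*(c) Consider the estimates $\sum_iq(X_i)$ of $\Lambda(0)$, with $q\in L^2[0,T]$, whose mean squared bias equals the right side of (3.1) for every stationary Cox process. Among them, $\hat\lambda_t(0)$ is the unique one of least mean squared error, whenever $\mu>0$.*

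The proof is in the appendix. No smoothness of $\Lambda$ and no limiting process is involved.

The constant in (b) has a simple origin. The adjustment leaves the mean squared bias unchanged, and adds $c\mu/t$ to the variance on a set of length $2t$. Consequently, within $(0,T/3]$, the best bandwidth for an interior point is exactly the best bandwidth for the whole interval.

When $\delta\ge0$, expanding the logarithm in (2.2) gives $c=2\sum_{j\ge2}\delta^{*j}(0)/j>0$, where $\delta^{*j}$ is the $j$-fold convolution.

## 4. Consequences for Density Estimation

Expanding $|1-\varphi_g|=|1-\varphi_\delta|$ at the origin shows that $g$ has the same order as $\delta$. Thus (2.3) is also a boundary kernel estimator in the ordinary sense. Like other such estimators, it can be negative near the ends. It may also jump at $t$ and $T-t$.

One-sided kernels have been used for bandwidth selection by Hart and Yi (1998) and Martínez-Miranda, Nielsen and Sperlich (2009). There the selected bandwidth is rescaled by an asymptotic constant, which in general depends on the smoothness of the target (Savchuk 2017). The correspondence (2.1) is exact and does not involve the target.

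The next result shows that the common selector attains the performance that is usual in the absence of a boundary. It is of the type established by Stone (1984) and Brooks and Marron (1991).

**Theorem 4.1:** *Suppose $\delta>0$ on $(-1,1)$, and let $f\in C^2[0,T]$ be a density which is not affine. Put $\sigma^2=\int u^2\delta(u)\,du$ and*

$$t_n^*=\{R/(n\sigma^4\|f''\|^2)\}^{1/5}.$$

*Let $G_n\subset(0,T/3]$ be nonrandom sets with $o(n^{1/5})$ elements, containing points $t_n$ with $t_n/t_n^*\to1$. Let $\hat t$ be a common minimizer over $G_n$ of the two criteria constructed in Section 2. Then, in probability,*

$$\frac{\hat t}{t_n^*}\to1,\qquad \frac{\|\hat f_{\hat t}-f\|^2}{\min_{t\in G_n}\|\hat f_t-f\|^2}\to1,\qquad n^{4/5}\|\hat f_{\hat t}-f\|^2\to\tfrac54\big(\sigma^4R^4\|f''\|^2\big)^{1/5}.$$

The proof is in the appendix. A geometric grid from $T/n$ to $T/3$ with ratio $1+1/\log n$ works for every such $f$. No condition is imposed on $f$ or $f'$ at the ends. By comparison, the unadjusted estimator has optimal mean integrated squared error of order $n^{-1/2}$ when $f(0)+f(T)>0$ (Cline and Hart 1991).

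The theorem transfers to intensities $\Lambda=\mu\Lambda_0$ with $\mu\to\infty$, when $\Lambda_0$ has non-affine $C^2$ paths on $[0,T]$. One simply conditions on $\Lambda_0$ and $n$.

## 5. Other Boundary Adjustments

The weights $w_t$ of Section 2 depend on the bandwidth, whereas customary edge corrections do not. This dependence is essential.

Take the uniform kernel and fix $0<\tau\le T/3$. A *fixed correction* is a bounded symmetric function $w$, vanishing off $[0,T]^2$, such that

$$\int w(y,y+r)\,dy=T\quad(|r|\le2\tau),\qquad \lim_{z\to y}w(y,z)=1\quad(0<y<T).$$

Only its values for $|y-z|\le2\tau$ matter. One example is the translation correction $w(y,z)=T/(T-|y-z|)$. Another, for $\tau\le T/4$, is Ripley's correction, whose symmetric form is

$$w(y,z)=1+\tfrac12 1\{2y-z\notin[0,T]\}+\tfrac12 1\{2z-y\notin[0,T]\}. \tag{5.1}$$

Let $\hat M_w$ denote (1.4) with $b_t(y,z)=w(y,z)\gamma_t(y-z)$.

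**Theorem 5.1:** *Let $\delta$ be the uniform kernel and $w$ any fixed correction.*

*(a) Whatever the point weights $a_t$, there is no asymptotically unbiased linear estimator for which $T\cdot CV(t)-\hat M_w(t)$ is constant on $(0,\tau]$ for every sample.*

*(b) Let $a_t=1$. There is a nonempty set $\mathcal U$ of positive functions, open in $C[0,T]$ and closed under positive multiples, with the following property. For each density $f\in\mathcal U$ there is $t_1>0$ such that, as $n\to\infty$,*

$$P\Big(\inf_{0<t\le t_1}\hat M_w(t)>\inf_{0<t\le\tau}\hat M_w(t)\Big)\to1 .$$

Part (b) says that the selected bandwidth stays away from zero, however large the sample. The cause lies in the quantity which $\hat M_w$ treats as the integrated squared bias,

$$Q_t(f)=\|f\|^2+\iint w(y,z)\gamma_t(y-z)f(y)f(z)\,dy\,dz .$$

This has the correct average over any stationary model, but it can be negative for individual intensities.

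**Lemma 5.2:** *(a) For every fixed correction, there are a positive continuous $f$ and $t\le\tau$ with $Q_t(f)<0$.*

*(b) For Ripley's correction and $f\in C^2[0,T]$, as $t\to0$,*

$$Q_t(f)=\tfrac3{40}\big\{(f^2)''(0)+(f^2)''(T)\big\}t^3+o(t^3).$$

The lemma and the theorem are proved in the appendix, where $\mathcal U$ is taken to be the set of all $f$ as in Lemma 5.2(a). With Ripley's correction, the selector therefore fails for the density proportional to $2+\cos(2\pi x/T)$. Theorem 4.1 applies to this same density.

The failure also occurs within the stationary model for which the method was designed. Let $\Lambda=\mu\Lambda_0$, where $\log\Lambda_0$ is a stationary Gaussian process with continuous paths and a nonzero spectral density. The Fourier transform of a nonzero signed measure on $[0,T]$ has only isolated zeros. Hence no nonzero continuous linear functional of $\log\Lambda_0$ is degenerate, and its law has full support in $C[0,T]$. It follows that $P(\Lambda_0\in\mathcal U)>0$. Conditioning on $\Lambda_0$ shows that the selected bandwidth does not tend to zero in probability as $\mu\to\infty$.

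Finally, consider a bounded measurable window $W\subset\mathbb R^d$, with volume $|W|>0$ and diameter $D$. Let $\delta$ be a bounded, symmetric, compactly supported probability density on $\mathbb R^d$. The definitions of Section 1 carry over, with $|W|$ in place of $T$ and $Rt^{-d}$ in place of $R/t$.

**Theorem 5.3:** *Let $d\ge2$ and $\tau>0$. Suppose $\hat M$ satisfies (1.6) for $t\le\tau$ and every stationary Cox process. Then there is no asymptotically unbiased linear estimator for which $|W|\cdot CV(t)-\hat M(t)$ is constant on $(0,\tau]$ for every sample. If $\delta$ is radial, it suffices to assume (1.6) for stationary isotropic processes.*

The obstruction is a lower bound on the variance needed to preserve the bias. Let $e_\omega(x)=e^{i\omega\cdot x}$.

**Lemma 5.4:** *Let $d\ge1$. Suppose that $\|S_te_\omega-e_\omega\|^2=|W|\{1-\varphi_\delta(t\omega)\}^2$ for all $\omega$. Then*

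$$\iint s_t^2-|W|Rt^{-d}\ \ge\ \frac{|W|}2\,t^{1-d}\int\frac{|u|\,\delta(u)^2}{D+t|u|}\,du .$$

*If $\delta$ is radial, the hypothesis need only hold on average over each sphere centred at the origin.*

Both proofs are in the appendix. The bound stays bounded as $t\to0$ only when $d=1$, and in that case the estimator (2.3) attains its order. Theorem 5.3 concerns the exact identity of the criteria. It does not exclude asymptotic agreement of selectors in higher dimensions.

## Appendix

Throughout, $C$ and $C'$ are positive constants which may change from line to line and do not depend on $n$ or $t$.

**Proof of Lemma 2.2:** We use the following standard facts about Hardy spaces of the upper half plane (Duren 1970, Chapters 2, 3 and 11).

- The space $H^2$ consists of the Fourier transforms of functions in $L^2(0,\infty)$, and its members are the Poisson integrals of their boundary values.
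- The boundary function of a member of $H^1$ has integral zero.
- A bounded analytic function divided by an outer function belongs to $H^p$ if its boundary values belong to $L^p$, for $p=2,\infty$ (Smirnov's theorem).
- An analytic function with positive real part is outer.

(a) The entire function $\Psi=1-\varphi_\delta$ is real and even on $\mathbb R$, and tends to one at $\pm\infty$. So it has finitely many real zeros, each of finite order. Also $\log|\Psi|=O(|\varphi_\delta|)$ at infinity. Hence $\log|\Psi|\in L^2$, and $\log|\Psi|=\varphi_\ell$ for a real even $\ell\in L^2$. Put

$$F(z)=2\int_0^\infty e^{izu}\ell(u)\,du,\qquad \Omega=e^F .$$

Then $F\in H^2$, and $\operatorname{Re}F$ is the Poisson integral of $\log|\Psi|$, so it is bounded above. Thus $\Omega$ is a bounded outer function with $|\Omega|=|\Psi|$ on $\mathbb R$, and

$$|\Omega-1|\le C|F|,\qquad |\Omega-1-F|\le C|F|^2. \tag{A.1}$$

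Moreover, $\Omega(iy)$ is real and tends to one as $y\to\infty$. By (A.1), $1-\Omega\in H^2$, so $1-\Omega=\varphi_g$ for some $g\in L^2(0,\infty)$. The function $g$ is real because its Laplace transform is real.

To find the support of $g$, note that $e^{iz}\Psi(z)$ is bounded in the upper half plane. Therefore

$$\frac{e^{2iz}\Omega(z)-\{e^{iz}\Psi(z)\}^2}{\Omega(z)}$$

is a bounded analytic function divided by an outer function. Since $\Psi^2=\Omega\overline\Omega$ on $\mathbb R$, its boundary function is $e^{2i\omega}\overline{\varphi_g(\omega)}$. This is the Fourier transform of $u\mapsto g(2-u)$. It lies in $L^2$, and hence in $H^2$. So $g(2-u)=0$ for almost all $u<0$.

Fourier inversion of $|\varphi_g|^2-2\operatorname{Re}\varphi_g=\varphi_\delta^2-2\varphi_\delta$ gives (2.1) for almost all $r$. The integral in (2.1) is a bounded even function of $r$ which vanishes for $|r|\ge2$, and so is $\gamma$. We may therefore redefine $g$ on a null set so that (2.1) holds everywhere. This version is bounded and vanishes outside $[0,2]$.

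(b) By (A.1), $\Omega-1-F\in H^1$. Taking the real part of its integral gives $\int(\operatorname{Re}\varphi_g+\log|\Psi|)=0$. By Plancherel's theorem,

$$\int g^2-R=\frac1{2\pi}\int(|\varphi_g|^2-\varphi_\delta^2)=\frac1\pi\int(\operatorname{Re}\varphi_g-\varphi_\delta)=c .$$

(c) By Smirnov's theorem, $1-\varphi_q=\Theta\Omega$ with $\Theta$ analytic and $|\Theta|\le1$. Let $v=\operatorname{Re}(\varphi_q-\varphi_g)$. On $\mathbb R$ we have $v=\frac12(|\varphi_q|^2-|\varphi_g|^2)\in L^1$. The Poisson formula and dominated convergence give

$$\int q^2-\int g^2=\frac1\pi\int v=\lim_{y\to\infty}y\,v(iy)=\lim_{y\to\infty}y\,\Omega(iy)\{1-\operatorname{Re}\Theta(iy)\}.$$

Harnack's inequality for the nonnegative harmonic function $1-\operatorname{Re}\Theta$ gives $y\{1-\operatorname{Re}\Theta(iy)\}\ge1-\operatorname{Re}\Theta(i)$ for $y\ge1$. So the limit is positive unless $\Theta\equiv1$.

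(d) The walk is symmetric with absolutely continuous steps. Its first positive value therefore exists almost surely and has a density $h$ on $(0,1]$. For such a walk the Wiener–Hopf factorization (Feller 1971, Section XVIII.3) reads

$$1-\varphi_\delta=|1-\varphi_h|^2 . \tag{A.2}$$

In the upper half plane $1-\varphi_h$ has positive real part. Hence $(1-\varphi_h)^2$ is outer, has modulus $|\Psi|$ on $\mathbb R$, and tends to one along the imaginary axis. It therefore equals $\Omega$, which gives $g=2h-h*h$. ∎

**Proof of Lemma 2.3:** For $x\in[0,T]$ put $q_x(u)=s_t(x,x+u)$. This is one of $g_t(u)$, $\delta_t(u)$ and $g_t(-u)$. By (2.1) and the definition of $\gamma$, in all three cases

$$\int q_x(u)q_x(u+r)\,du-q_x(r)-q_x(-r)=\gamma_t(r). \tag{A.3}$$

By Fubini's theorem, the integral of the left side over $x\in[0,T]$ is $\int k_t(y,y+r)\,dy$. Similarly,

$$\int m_t=\int_0^T\!\!\int q_x(u)^2\,du\,dx=(T-2t)\frac Rt+2t\,\frac{R+c}t=\frac{TR}t+2c .$$

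Now let $3t<y<T-3t$. Then $s_t(x,y)=s_t(y,x)=\delta_t(y-x)$ for all $x$. Whenever this is nonzero, $x$ lies in $[t,T-t]$, so $s_t(x,z)=\delta_t(z-x)$. Hence $k_t(y,z)=\gamma_t(y-z)$. The other case follows by symmetry. ∎

**Proof of Theorem 3.1:** The conditional mean of $\hat\lambda_t(x)$ is $\int q_x(u)\Lambda(x+u)\,du$. Expanding the square and using (A.3) and the symmetry of $\nu$ gives (a). The expected conditional variance is $\mu\int q_x^2$, so (b) follows from Lemma 2.3.

For (c), use the stationary intensities

$$\Lambda(x)=\mu\{1+\varepsilon\cos(\omega\cdot x+U)\},\qquad \varepsilon\in\{0,1\}, \tag{A.4}$$

where $U$ is uniform on $[0,2\pi]$. The mean squared bias of $\sum_iq(X_i)$ is

$$\mu^2\{|1-\varphi_q(0)|^2+\tfrac12\varepsilon|1-\varphi_q(\omega)|^2\}.$$

The constraint therefore forces $|1-\varphi_q(\omega)|=|1-\varphi_\delta(t\omega)|$ for all $\omega$. The rest of the mean squared error is $\mu\int q^2$. Now rescale and apply Lemma 2.2(c). ∎

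**Proof of Theorem 4.1:** Put $B(t)=\|S_tf-f\|^2$, $V(t)=\int m_tf$ and $L(t)=B(t)+V(t)/n$.

*Step 1: small bandwidths.* Since $|1-\varphi_g(\omega)|=O(\omega^2)$, we have $\int g=1$ and $\int ug(u)\,du=0$. By Taylor's theorem, the two end strips contribute $O(t^5)$ to $B(t)$. They contribute $O(1)$ to $V(t)$. The usual interior expansions then give, as $t\to0$,

$$B(t)\sim\tfrac14\sigma^4\|f''\|^2t^4,\qquad V(t)\sim R/t. \tag{A.5}$$

*Step 2: $B(t)>0$ for $0<t\le T/3$.* Define $J_\pm p(x)=\int h(u)p(x\pm tu)\,du$. The first step of the walk shows that $h\ge\delta>0$ almost everywhere on $(0,1)$. By (A.2) and Lemma 2.2(d), $I-S_t$ equals

$$(I-J_+)^2,\qquad (I-J_-)(I-J_+),\qquad (I-J_-)^2$$

on the three pieces in (2.3), respectively.

Suppose $B(t)=0$. The continuous function $p=(I-J_+)f$ on $[0,T-t]$ then satisfies $p=J_+p$ on $[0,t]$ and $p=J_-p$ on $[t,T-t]$. If $p$ is maximal at $x\le t$, it is maximal throughout $[x,x+t]$. If it is maximal at $x\ge t$, it is maximal throughout $[x-t,x]$. Iterating, we find that the maximum is attained at $t$. The same is true of the minimum, so $p$ is constant. By symmetry, $(I-J_-)f$ is constant on $[t,T]$.

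Subtract a linear function from $f$ to obtain $f_0$ with $(I-J_+)f_0=0$ on $[0,T-t]$ and $(I-J_-)f_0=\beta$, a constant, on $[t,T]$. By the first equation, $f_0$ attains both its maximum and its minimum in $[T-t,T]$. Evaluating the second equation at these points gives $\beta=0$. Both extremes then propagate leftwards to $0$. So $f_0$ is constant and $f$ is affine, a contradiction.

The function $B$ is continuous on $(0,T/3]$. Also

$$tV(t)\ge\int_t^{T-t}\!\!\int\delta(u)^2f(x+tu)\,du\,dx,$$

and the right side is continuous and positive on $[0,T/3]$. Together with (A.5), these facts give, on $(0,T/3]$,

$$B(t)\ge C't^4,\qquad V(t)\ge C'/t,\qquad L(t)\ge C'n^{-4/5}. \tag{A.6}$$

*Step 3: random terms.* We have $|s_t(x,y)|\le Ct^{-1}1\{|x-y|\le2t\}$. So the operators $S_t$ are uniformly bounded on $L^2$, and $m_t\le C/t$. The same pointwise bound holds for $k_t$ and for the kernel of $S_t^*S_t$. The squares of these two kernels therefore have integrals at most $C/t$.

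Let $A_t=(I-S_t)^*(I-S_t)$, so that $k_t$ is the kernel of $A_t-I$. Write $\Delta_np=n^{-1}\sum_ip(X_i)-\int pf$. Hoeffding's decomposition of (2.4) is

$$CV(t)=Z_n+n^{-1}\{V(t)+\Delta_nm_t\}+(1-n^{-1})\{B(t)+2\Delta_n(A_tf)+U_t\}.$$

Here $Z_n=-(1-n^{-1})(\|f\|^2+2\Delta_nf)$ is free of $t$, and $U_t$ is the degenerate part of the $U$-statistic with kernel $k_t$. Since $f$ is bounded and $\|A_tf\|^2\le CB(t)$,

$$\operatorname{var}(n^{-1}\Delta_nm_t)\le\frac C{n^3t^2},\qquad \operatorname{var}\Delta_n(A_tf)\le\frac{CB(t)}n,\qquad \operatorname{var}U_t\le\frac C{n^2t}. \tag{A.7}$$

By (A.6), each bound is at most $Cn^{-1/5}L(t)^2$.

Next put $\xi_i=s_t(\cdot,X_i)-S_tf$. Then

$$\|\hat f_t-f\|^2=B(t)+n^{-2}\sum_i\|\xi_i\|^2+\frac2n\sum_i\langle\xi_i,S_tf-f\rangle+n^{-2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$

This has mean $L(t)+O(n^{-1})$, and its three random terms satisfy the respective bounds in (A.7). Chebyshev's inequality and a union bound over $G_n$ give, in probability,

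$$\max_{t\in G_n}\Big|\frac{CV(t)-Z_n}{L(t)}-1\Big|\to0,\qquad \max_{t\in G_n}\Big|\frac{\|\hat f_t-f\|^2}{L(t)}-1\Big|\to0 .$$

Hence $L(\hat t)/\min_{G_n}L\to1$, which proves the second assertion.

In particular $L(\hat t)\le\{1+o_P(1)\}L(t_n)$, so (A.6) gives $\hat t\to0$ in probability. By (A.5), as $t\to0$ and uniformly in $n$,

$$L(t)\sim\frac R{nt_n^*}\Big\{\frac14\Big(\frac t{t_n^*}\Big)^4+\frac{t_n^*}t\Big\}.$$

The function $x^4/4+1/x$ has its unique minimum $5/4$ at $x=1$. The other two assertions follow. ∎

**Proof of Lemma 5.2:** From (2.5),

$$\int\gamma=-1,\qquad\int u^2\gamma(u)\,du=0,\qquad\int|u|^3\gamma(u)\,du=\tfrac3{10}. \tag{A.8}$$

(a) Suppose that $Q_t(f)\ge0$ for all positive continuous $f$ and all $t\le\tau$. Let $Q_t(\cdot,\cdot)$ be the associated symmetric bilinear form. The normalization of $w$ and (A.8) give $Q_t(1)=0$. For continuous $p$ and small $\varepsilon$ of either sign,

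$$0\le Q_t(1+\varepsilon p)=2\varepsilon Q_t(1,p)+\varepsilon^2Q_t(p).$$

So $Q_t(1,p)=0$ and $Q_t(p)\ge0$. The first of these says that

$$\int w(y,y+r)\gamma_t(r)\,dr=-1\quad\text{for almost all }y\in[0,T]. \tag{A.9}$$

It follows that

$$Q_t(p)=-\frac12\iint w(y,z)\gamma_t(y-z)\{p(y)-p(z)\}^2dy\,dz .$$

For $\iota(y)=y$ this gives $Q_t(\iota)=-\frac T2\int r^2\gamma_t(r)\,dr=0$. Since the form is nonnegative, $Q_t(\iota,p)=0$ for all continuous $p$. In view of (A.9), this means that

$$\int r\,w(y,y+r)\gamma_t(r)\,dr=0\quad\text{for almost all }y\in[0,T]. \tag{A.10}$$

The left sides of (A.9) and (A.10) are continuous in $t$. We can therefore fix one $y\in(0,\tau/2)$ at which both equations hold for all $t\le\tau$. Put

$$p_0(r)=w(y,y+r)+w(y,y-r)-2,\qquad p_1(r)=r\{w(y,y+r)-w(y,y-r)\}.$$

Each satisfies $\int_0^\infty p_j\gamma_t=0$, that is,

$$\int_0^{2t}(2t-r)p_j(r)\,dr=4t\int_0^tp_j(r)\,dr,\qquad 0<t\le\tau .$$

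Differentiating twice in the sense of distributions gives $p_j(2t)=2p_j(t)+tp_j'(t)$.

For $r>y$ we have $w(y,y-r)=0$. Writing $v(r)=w(y,y+r)$, we obtain on $(y,\tau)$ the two equations

$$v(2t)=2v(t)-2+tv'(t),\qquad 2v(2t)=3v(t)+tv'(t).$$

Subtraction gives $v(2t)=v(t)+2$, and then $(tv)'=4$. So $v(t)=4+\beta/t$ almost everywhere on $(y,\tau)$, for some constant $\beta$. For almost all $t\in(y,\tau/2)$ we now have $2=v(2t)-v(t)=-\beta/(2t)$, which is impossible.

(b) We have $Q_t(f)=\|f\|^2+\int\gamma_t(r)A(|r|)\,dr$, where, by (5.1),

$$A(r)=\Big(\int_0^{T-r}+\frac12\int_0^r+\frac12\int_{T-2r}^{T-r}\Big)f(y)f(y+r)\,dy .$$

Let $p=f^2$, and write

$$f(y)f(y+r)=\tfrac12\{p(y)+p(y+r)\}-\tfrac12\{f(y+r)-f(y)\}^2 .$$

The first part contributes $\|f\|^2$ to $A(r)$, plus

$$-\frac12\int_0^rp+\frac14\int_0^{2r}p=\frac14p'(0)r^2+\frac14p''(0)r^3+o(r^3),$$

plus the mirror image of this term at $T$.

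Uniformly in $y$, $f(y+r)-f(y)=rf'(y+r/2)+o(r^2)$. So the second part contributes

$$-\frac{r^2}2\Big\{\int_{r/2}^{T-r/2}f'^2+\frac r2f'(0)^2+\frac r2f'(T)^2+o(r)\Big\}=-\frac{r^2}2\|f'\|^2+o(r^3).$$

Thus $A(r)=\|f\|^2+\beta r^2+\frac14\{p''(0)+p''(T)\}r^3+o(r^3)$ for some constant $\beta$. Now apply (A.8). ∎

**Proof of Theorem 5.1:** Let $\mathcal U$ be the set of positive continuous $f$ with $Q_t(f)<0$ for some $t\le\tau$. It is open and closed under positive multiples, and it is nonempty by Lemma 5.2. Fix a density $f\in\mathcal U$ and $t_*\le\tau$ with $Q_{t_*}(f)<0$. By dominated convergence, as $t\to0$,

$$Q_t(f)=\|f\|^2+\iint\gamma(u)w(y,y+tu)f(y)f(y+tu)\,du\,dy\to0 . \tag{A.11}$$

(a) Suppose such an estimator exists. Multiply $T\cdot CV(t)-\hat M_w(t)$ by $n^2/T$, and take expectations under the Poisson process of intensity $\mu f$. The result is a polynomial in $\mu$, in which the coefficient of $\mu^2$ is $\|S_tf-f\|^2-Q_t(f)$. This coefficient is constant in $t$. By (A.11) and asymptotic unbiasedness it is zero. That contradicts $Q_{t_*}(f)<0$.

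(b) Put

$$N(r)=n^{-2}\sum_{i\ne j}w(X_i,X_j)1\{|X_i-X_j|\le r\},\qquad \kappa(r)=\iint_{|y-z|\le r}w(y,z)f(y)f(z)\,dy\,dz .$$

By (2.5),

$$\frac{\hat M_w(t)}T=\frac1{2nt}-\frac{N(t)}t+\frac1{4t^2}\int_0^{2t}N,\qquad Q_t(f)-\|f\|^2=-\frac{\kappa(t)}t+\frac1{4t^2}\int_0^{2t}\kappa .$$

The function $\kappa$ is Lipschitz with $\kappa(0)=0$. Also $EN(r)=(1-n^{-1})\kappa(r)$ and $\operatorname{var}N(r)\le C(r^2/n+r/n^2)$. We claim that, in probability,

$$\sup_{n^{-3/2}\le r\le2\tau}|N(r)-\kappa(r)|/r\to0 . \tag{A.12}$$

By treating the positive and negative parts of $w$ separately, we may suppose that $N$ and $\kappa$ are nondecreasing. Cover the range by a geometric grid of fixed ratio $\alpha>1$. The sum of $\operatorname{var}N(r)/r^2$ over the grid is $O(n^{-1}\log n+n^{-1/2})$, so Chebyshev's inequality gives (A.12) on the grid. Monotonicity bounds the additional error between grid points by $C(\alpha-1)+o_P(1)$. Letting $\alpha\downarrow1$ proves the claim.

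Markov's inequality, applied with $|w|$ in place of $w$, gives $\sup_{r\le r_n}|N(r)|=O_P(r_n)$ for any positive sequence $r_n$. Taking $r_n=n^{-3/2}$ and using (A.12), we obtain

$$\hat M_w(t)/T=(2nt)^{-1}+Q_t(f)-\|f\|^2+o_P(1)$$

uniformly for $n^{-5/4}\le t\le\tau$. Taking $r_n=2n^{-5/4}$ shows that, with probability tending to one, $\hat M_w(t)>0$ for all $t<n^{-5/4}$.

By (A.11), choose $t_1$ so that $Q_t(f)>\frac12Q_{t_*}(f)$ for $t\le t_1$. Then $\inf_{t\le t_1}\hat M_w(t)>\hat M_w(t_*)$ with probability tending to one. ∎

**Proof of Lemma 5.4:** Write $e=e_\omega$, $v=S_te$ and $\psi=\varphi_\delta(t\omega)$. Since $\|e\|^2=|W|$, expanding the squares gives

$$\|v-\psi e\|^2=(1-\psi)\{\|v\|^2-\psi^2|W|\}+\psi\{\|v-e\|^2-(1-\psi)^2|W|\}.$$

The last term vanishes by hypothesis, and $0<1-\psi\le2$ for $\omega\ne0$. Hence

$$\|v\|^2-\psi^2|W|\ge\tfrac12\|v-\psi e\|^2 .$$

In the radial case $\psi$ is constant on spheres, so the same argument applies to spherical averages.

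Integrate over $\omega$ and use Plancherel's theorem. Since $s_t(x,y)=0$ for $y\notin W$,

$$\iint s_t^2-|W|Rt^{-d}\ \ge\ \frac12\int_W\int_{\mathbb R^d}\{s_t(x,y)-\delta_t(y-x)\}^2dy\,dx\ \ge\ \frac{t^{-d}}2\int\delta(u)^2\theta(tu)\,du,$$

where

$$\theta(z)=|\{x\in W:x+z\notin W\}|=\frac12\int|1_W(x+z)-1_W(x)|\,dx .$$

The triangle inequality gives $\theta(jz)\le j\theta(z)$ for positive integers $j$. Also $\theta(jz)=|W|$ once $j|z|>D$. Taking $j=\lfloor D/|z|\rfloor+1$ gives $\theta(z)\ge|W||z|/(D+|z|)$, and the lemma follows. ∎

**Proof of Theorem 5.3:** Suppose such an estimator exists. By Campbell's formula,

$$E[n^2CV(t)]=E\|\hat\lambda_t-\Lambda\|^2-|W|\nu(0).$$

Together with (1.6), this shows that $E\|\hat\lambda_t-\Lambda\|^2-|W|\,MSE(t)$ is constant on $(0,\tau]$. For the intensities (A.4), this difference equals

$$\mu\Big\{\iint s_t^2-|W|Rt^{-d}\Big\}+\mu^2\|S_t1-1\|^2+\frac{\varepsilon\mu^2}2\Big\{\|S_te_\omega-e_\omega\|^2-|W|(1-\varphi_\delta(t\omega))^2\Big\}.$$

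Varying $\mu$ and $\varepsilon$ shows that both expressions in braces are constant in $t$. The second tends to zero as $t\to0$, so it vanishes identically. Lemma 5.4 then shows that the first is at least $C't^{1-d}$. For $d\ge2$ this is unbounded, a contradiction.

In the isotropic case, take $\omega$ in (A.4) uniformly distributed on a sphere and independent of $U$. The second expression in braces is then replaced by its spherical average. Along any sequence $t\to0$, the operators $S_t:C(\overline W)\to L^2(W)$ are uniformly bounded, by the Banach–Steinhaus theorem. The average therefore tends to zero by dominated convergence, and the radial form of Lemma 5.4 gives the same contradiction. ∎
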